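\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Clb}{C_{\mathrm{lb}}}
\newcommand{\Cub}{C_{\mathrm{ub}}}
\newcommand{\Cg}{C_{\mathrm{genie}}}
\begin{document}

\title{An Elementary Proof of the Capacity Bounds for Channels with Additive White Cauchy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the capacity bounds of Pang and Zhang for the real scalar memoryless channel with additive Cauchy noise and an average power constraint. Their two upper bounds are replaced by a single one, $\log[(1+\sqrt{1+\gamma})/2]$, which is smaller than both; here $\gamma$ is the input power divided by the squared scale parameter of the noise. This bound and the exact rate of antipodal input follow from one elementary integral. The lower bound for Gaussian input is obtained from one integration by parts, without invoking the entropy power inequality. The gap between the upper and lower bounds is below $0.5$ nats per channel use at every input power, and not only in the high-power limit. In the low-power regime, the capacity and the antipodal rate are both $\gamma/4+O(\gamma^2)$.
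\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper concerns the additive white Cauchy noise (AWCN) channel, in which a real input of average power at most $P$ is observed in independent and identically distributed Cauchy noise of scale parameter $\lambda$. The channel is a basic model of communication in impulsive noise. Since the noise has infinite variance, the usual converse, which compares the output with a Gaussian variable of the same power, gives no information.

Several information-theoretic results on Cauchy noise are available. In \cite{Verdu90}, the capacity per unit cost of the AWCN channel is found. In \cite{Fahs14}, a Cauchy input is shown to be optimal under a logarithmic constraint. In \cite{Chyzak19} and \cite{Nielsen21}, closed forms are given for the divergence between two Cauchy laws and for the entropy of their mixture, respectively. Many further identities are collected in \cite{Verdu23}.

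The main result of Pang and Zhang \cite[Sec.~II-A--II-C]{Pang24} describes the capacity $C$ in terms of $\gamma=P/\lambda^2$:
\begin{equation}\label{eqn:PZ}
\frac12\log\Big(1+\frac{e\gamma}{8\pi}\Big)\le C\le
\min\Big\{\frac12\E[\log(1+\gamma V^2)],\frac{\gamma}{4}\Big\},
\end{equation}
where $V\sim\mathcal N(0,1)$. Gaussian input achieves the lower bound, the gap is within $0.5$ nats as $\gamma\to\infty$, and antipodal input achieves $\gamma/4+o(\gamma)$ as $\gamma\to0$. Their proof combines four separate tools: the entropy power inequality (EPI), a genie that turns the channel into a Gaussian fading channel, the capacity per unit cost from \cite{Verdu90}, and the mixture entropy formula of Nielsen.

We prove all of these statements without those tools. One integral, whose proof takes a few lines, gives the noise entropy, the antipodal rate, and an upper bound smaller than both terms on the right of (\ref{eqn:PZ}). For the lower bound, we map the output to a Gaussian variable and estimate the input linearly from it. Beyond calculus and basic facts about the Cauchy and Gaussian laws, we use only Jensen's inequality and the first properties of differential entropy \cite[Ch.~8]{Cover06}. Section~\ref{sec:discussion} records where the ingredients come from. The separate results of \cite{Pang24} on mismatched decoding and vector receivers are not treated here.

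\section{Capacity Bounds}

The channel and its capacity are
\begin{equation}
Y=X+Z,\qquad C=\sup_{X:\,\E[X^2]\le P}I(X;Y),
\end{equation}
where $Z$ is independent of $X$ and has density $f_\lambda$, with
\begin{equation}
f_t(z)=\frac{t}{\pi(t^2+z^2)},\qquad t>0.
\end{equation}
Logarithms are natural. Put $c=e/(8\pi)$, $s=\sqrt{1+\gamma}$, and
\begin{equation}
\Clb\coloneqq\frac12\log(1+c\gamma),\qquad
\Cub\coloneqq\log\frac{1+s}{2}.
\end{equation}

\begin{theorem}\label{thm:main}
For all $P,\lambda>0$, the following hold.
\begin{enumerate}
\item[(a)] $\Clb\le C\le\Cub$, and the input $X\sim\mathcal N(0,P)$ achieves $I(X;Y)\ge\Clb$.
\item[(b)] $\Cub-\Clb<0.477$. As $\gamma\to\infty$, this gap tends to $\frac12\log(2\pi/e)\approx0.419$.
\item[(c)] The equiprobable input $X=\pm\sqrt P$ achieves exactly $I(X;Y)=\log[2s/(1+s)]$, and
\begin{equation}\label{eqn:low}
\frac{\gamma-\gamma^2}{4}\le\log\frac{2s}{1+s}\le C\le\Cub\le\frac\gamma4.
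\end{equation}
\item[(d)] $\Cub<\Cg\coloneqq\frac12\E[\log(1+\gamma V^2)]$, where $V\sim\mathcal N(0,1)$. As $\gamma\to\infty$, $\Cg-\Clb$ tends to a limit approximately equal to $0.4769$.
\end{enumerate}
\end{theorem}

Parts (a)--(c) are the description of the capacity. Part (d) is needed only to recover (\ref{eqn:PZ}) in its original form.

Dividing the channel by $\lambda$, we assume from now on that $\lambda=1$ and $P=\gamma$. Since $f_t$ has characteristic function $e^{-t|\omega|}$, we have $f_t*f_1=f_{1+t}$. This gives the following known integral.

\begin{lemma}\label{lem:log}
For $x\in\mathbb R$ and $t>0$,
\begin{equation}\label{eqn:log}
\E\big[\log\big(t^2+(x+Z)^2\big)\big]=\log\big((1+t)^2+x^2\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The left side is finite, and its derivative in $t$ is $2\pi\E[f_t(x+Z)]=2\pi f_{1+t}(x)$; differentiation under the expectation is allowed because $f_t\le1/(\pi t)$. The right side has the same derivative. After subtracting $2\log t$, both sides tend to zero as $t\to\infty$, the left one by dominated convergence.
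\end{IEEEproof}

Taking $x=0$ and $t=1$ gives $h(Z)=\log(4\pi)$. For every admissible input, the output density $p(y)=\E[f_1(y-X)]$ is positive, continuous and at most $1/\pi$. Hence $h(Y)$ is well defined and bounded below. It is finite by (\ref{eqn:hY}) below, and
\begin{equation}\label{eqn:I}
I(X;Y)=h(Y)-\log(4\pi).
\end{equation}

\subsection{Upper and Lower Bounds}\label{subsec:bounds}

For the upper bound, we compare the output with the Cauchy density $f_s$. Note that
\begin{equation}\label{eqn:s}
(1+s)^2+\gamma=2s(1+s).
\end{equation}
If $\E[X^2]\le\gamma$, then nonnegativity of divergence, Lemma~\ref{lem:log}, and Jensen's inequality with (\ref{eqn:s}) give in turn
\begin{align}
h(Y)&\le-\E[\log f_s(Y)]\nonumber\\
&=\log\frac{\pi}{s}+\E\big[\log\big((1+s)^2+X^2\big)\big]\nonumber\\
&\le\log\big(2\pi(1+s)\big).\label{eqn:hY}
\end{align}
By (\ref{eqn:I}), $C\le\Cub$.

For the lower bound, let $X\sim\mathcal N(0,\gamma)$ and write $I=I(X;Y)$. Let $F$ and $\Phi$ be the distribution functions of $Y$ and of $\mathcal N(0,1)$, and put $\psi=\Phi^{-1}\circ F$. Then $\psi$ is continuously differentiable with $\psi'>0$, and $W=\psi(Y)\sim\mathcal N(0,1)$. Taking expected logarithms in $p(Y)=\Phi'(W)\psi'(Y)$ and using (\ref{eqn:I}), we get
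\begin{equation}
\E[\log\psi'(Y)]=h(W)-h(Y)=\tfrac12\log c-I.
\end{equation}
Integration by parts against the Gaussian density of $X$,\footnote{No growth condition on $\psi$ is needed. Let $g$ be the density of $X$, so that $\int_{|u|}^\infty xg(x)\,dx=\gamma g(u)$. For fixed $z$, write $\psi(x+z)-\psi(z)=\int_0^x\psi'(u+z)\,du$. Since $\psi'>0$ and $\E[X]=0$, Tonelli's theorem gives $\E[X\psi(X+z)]=\gamma\E[\psi'(X+z)]$. We may average this over $Z$ because $\E[|XW|]\le\sqrt\gamma$.} followed by Jensen's inequality, yields
\begin{equation}\label{eqn:corr}
a\coloneqq\E[XW]=\gamma\E[\psi'(Y)]\ge\gamma\sqrt c\,e^{-I}.
\end{equation}
The estimate $aW$ of $X$ is a function of $Y$ and has mean squared error $\gamma-a^2$. Conditioning reduces entropy, and the Gaussian law maximizes entropy for a given variance, so
\begin{align}
\tfrac12\log(2\pi e\gamma)-I=h(X|Y)&\le h(X-aW)\nonumber\\
&\le\tfrac12\log\big(2\pi e(\gamma-a^2)\big).\label{eqn:est}
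\end{align}
Together, (\ref{eqn:est}) and (\ref{eqn:corr}) give
\begin{equation}
\gamma e^{-2I}\le\gamma-a^2\le\gamma-c\gamma^2e^{-2I},
\end{equation}
that is, $e^{2I}\ge1+c\gamma$. This proves (a).

\subsection{High-Power Regime}

Since $1+c\gamma=(1-c)+cs^2$, the Cauchy--Schwarz inequality gives
\begin{equation}
(1+s)^2\le\Big(\frac1{1-c}+\frac1c\Big)(1+c\gamma)=\frac{1+c\gamma}{c(1-c)}.
\end{equation}
Therefore, for every $\gamma$,
\begin{equation}
\Cub-\Clb=\frac12\log\frac{(1+s)^2}{4(1+c\gamma)}\le\frac12\log\frac1{4c(1-c)}.
\end{equation}
The last constant is $0.4761\ldots$. As $\gamma\to\infty$, the middle expression tends to $\frac12\log\frac1{4c}=\frac12\log\frac{2\pi}{e}$. This proves (b).

\subsection{Low-Power Regime}

Let $X=\pm b$ with equal probabilities, where $b=\sqrt\gamma$. Then $2p(y)=f_1(y-b)+f_1(y+b)$, and hence
\begin{equation}
\frac{f_1(y-b)}{p(y)}=\frac{1+(y+b)^2}{s^2+y^2}.
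\end{equation}
By symmetry, $I(X;Y)$ is the expected logarithm of this ratio at $y=b+Z$. Applying Lemma~\ref{lem:log} to the numerator and to the denominator, and then (\ref{eqn:s}), we obtain
\begin{equation}
I(X;Y)=\log\frac{4+4\gamma}{(1+s)^2+\gamma}=\log\frac{2s}{1+s}.
\end{equation}
From $s\le1+\gamma/2$ we have $\Cub\le\log(1+\gamma/4)\le\gamma/4$. The antipodal rate equals $\frac12\log(1+\gamma)-\Cub$, so it is at least $(\gamma/2-\gamma^2/4)-\gamma/4$. This proves (c).

\subsection{Comparison with the Genie-Aided Bound}

Let $U,V$ be independent $\mathcal N(0,1)$ variables, and realize the noise as $Z=U/V$. In polar coordinates, $T=U^2+V^2$ is independent of $Z$ and exponential with mean $2$. Thus $\E[\log T]=\log2-\gamma_{\mathrm E}>0$, where $\gamma_{\mathrm E}=0.5772\ldots$ is Euler's constant. Also $V^2=T/(1+Z^2)$. For each $\beta>0$, the function $r\mapsto\log(1+\beta e^r)$ is convex and strictly increasing. Jensen's inequality in $r=\log T$, for fixed $Z$, and Lemma~\ref{lem:log} therefore give
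\begin{align}
\Cg&>\frac12\E\Big[\log\Big(1+\frac{\gamma}{1+Z^2}\Big)\Big]\nonumber\\
&=\frac12\E\Big[\log\frac{s^2+Z^2}{1+Z^2}\Big]=\Cub.
\end{align}
Finally, $\E[\log V^2]=\E[\log T]-\log4$. By monotone convergence, as $\gamma\to\infty$,
\begin{align}
\Cg-\Clb&=\frac12\E\Big[\log\frac{\gamma^{-1}+V^2}{\gamma^{-1}+c}\Big]\nonumber\\
&\to\frac12\big(\log(4\pi)-1-\gamma_{\mathrm E}\big)\approx0.4769.
\end{align}
This proves (d) and completes the proof of Theorem~\ref{thm:main}.

\section{Discussion on Related Arguments}\label{sec:discussion}

Lemma~\ref{lem:log} is the cross-entropy formula for two Cauchy laws. It is verified by computer algebra in \cite{Chyzak19}, where it is also traced to earlier integral tables, and it is an instance of the Poisson integral formula. The antipodal rate is a special case of the mixture formula in \cite{Nielsen21}.

Bounding capacity by means of an auxiliary output density is a standard method \cite{Lapidoth03}, and Cauchy output laws occur in \cite{Fahs14} and \cite{Verdu23}. Using $f_1$ in place of $f_s$ in (\ref{eqn:hY}) leads to the bound $\gamma/4$ of \cite{Verdu90}. Letting the scale grow with the power is what allows one bound to serve in both regimes. To our knowledge, $\Cub$ has not previously been stated for the power-constrained channel.

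The lower bound is the EPI with one Gaussian summand, and we claim no novelty for that inequality. The closest proof is Rioul's \cite{Rioul17}, from which we take the idea of a monotone change of variables to the Gaussian law. That proof covers two arbitrary summands of finite variance. It passes to Lieb's equivalent form of the EPI, transports both summands, and rotates the resulting Gaussian pair. Here only the sum is transported, no rotation or equivalent form is needed, and the variance of the noise never enters. The equality in (\ref{eqn:corr}) is Stein's identity \cite{Stein81}, and transport followed by integration by parts is the pattern of Cordero-Erausquin's proof of the logarithmic Sobolev inequality \cite{Cordero02}. One can view (\ref{eqn:corr}) and (\ref{eqn:est}) as a direct form of Stam's entropy--Fisher information inequality \cite{Stam59} combined with the relation between Fisher information and estimation error; see \cite{Rioul11} for that relation.

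\section{Conclusion}

The capacity bounds of \cite{Pang24} for the scalar AWCN channel follow from one logarithmic integral and one integration by parts. The same argument places the capacity between $\frac12\log(1+e\gamma/(8\pi))$ and $\log[(1+\sqrt{1+\gamma})/2]$. These two expressions differ by less than half a nat at every power, and the upper one has the exact slope $1/4$ at $\gamma=0$.

\end{document}
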